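# A Short Proof of the Selective Generation Guarantee, and the Hypothesis It Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Kim, Kim and Park learn from partially labeled data when a language model should abstain. Their main theorem says that, with probability at least $1-\delta$, the false discovery rate of the learned generator is at most a computed certificate. We give a short, self-contained proof of this inequality, with the same certificate, for any algorithm whose candidate generators and tolerances are fixed in advance. The proof uses one lemma, saves one of the three terms of $\delta$, and justifies a reuse of the labeled sample that the original argument leaves unaddressed. The published pseudocode instead finds its candidates by binary search on the calibration data. We prove that the theorem is false for that pseudocode, so some restriction on the candidates is unavoidable.

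## 1 Introduction

A selective generator either answers a question or abstains. Its false discovery rate with respect to textual entailment (FDR-E), written $\mathcal R$, is the probability that a released answer fails to entail the reference answer. The algorithm $\texttt{SGen}^{\texttt{Semi}}$ of Lee et al. [1] takes a calibration set in which only some examples carry entailment labels. It returns a selective generator $\hat S$ and a number $\hat U$, and their Theorem 1 states that

$$\mathbb P\{\mathcal R(\hat S)\le \hat U\}\ \ge\ 1-\delta,\qquad \delta=\delta_W+\delta_S+\delta_E. \tag{1}$$

The original proof occupies four appendices [1, Appendices F–I]. It splits the risk according to whether a label is visible, bounds six probabilities, and repeatedly sums over random sample sizes.

Our proof needs no such split. The certificate combines two upper bounds on the same number, and its two weights always sum to at least one. The weights therefore need no probabilistic analysis, and $\delta_W$ is never spent. A single conditioning replaces the sums over sample sizes.

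The original proof also applies binomial bounds for fixed events to two kinds of objects chosen from the data.

- **The pseudo-labeling threshold** is learned on the same examples that are used to count its false negatives. We show by a short exchange argument that this costs nothing (Lemma 1).
- **The candidate generators and tolerances** are treated as constants in the union bounds. When they are constants, we prove (1) for every distribution, sample size and confidence level (Theorem 1). For the generators visited by the published binary search, the failure probability can exceed $\delta$ by an arbitrarily large factor (Theorem 2).

Thus we do not prove (1) for the pseudocode as printed, because that statement is false. We prove it under the hypothesis that the original union bounds use implicitly.

### 1.1 Related Work

**Certified selective prediction.** Geifman and El-Yaniv [2] apply Clopper–Pearson bounds [3] to the accepted examples. Both our conditioning step and the binary search of [1] go back to their paper. A union bound over a family fixed in advance is standard, as in Learn then Test [4], and Kotte [5] uses fixed grids for language models. The first half of Lemma 1 is the usual argument for PAC prediction sets [6, 7]. The second half uses the pointwise inequality from the proof of the Neyman–Pearson lemma [8], together with the classical randomization of a discrete test. We have not seen that inequality applied to this kind of sample reuse.

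**Certification with pseudo-labels.** The certificate, and the decomposition (6) behind it, are due to [1]. Correcting pseudo-labels with a labeled sample is also the idea of prediction-powered inference [9], which Einbinder, Ringel and Romano [10] apply to risk control with a fixed pseudo-labeler. We know of no proof of (1) other than the one in [1], and of no earlier counterexample.

## 2 Background

### 2.1 Selective Generation

Fix a generator $G$. An example $(\mathbf x,\mathbf y,e,v)\sim\mathcal D$ consists of a question, a reference answer, the indicator $e$ that $G(\mathbf x)$ entails $\mathbf y$, and the indicator $v$ that $e$ is observed. As in [1], $v$ is independent of $(\mathbf x,\mathbf y,e)$, and the calibration set is $\mathbf Z\sim\mathcal D^n$. We call an example *correct* if $e=1$, *wrong* if $e=0$, and *labeled* if $v=1$. Every example has an observable entailment score $s=f_E(G(\mathbf x),\mathbf y)\in\mathbb R$.

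A selective generator $S$ returns $G(\mathbf x)$ on the questions it *accepts* and $\texttt{IDK}$ on the rest. Its FDR-E is

$$\mathcal R(S)=\mathbb P\{e=0\mid S(\mathbf x)\ne\texttt{IDK}\},$$

which we set to $0$ if acceptance has probability zero.

### 2.2 Binomial Tail Bounds

Let $F(k;m,\theta)=\mathbb P\{\mathrm{Bin}(m,\theta)\le k\}$. For $\beta\in(0,1)$, define

$$U(k;m,\beta)=\inf\big(\{\theta\in[0,1]:F(k;m,\theta)\le\beta\}\cup\{1\}\big),\qquad L(k;m,\beta)=1-U(m-k;m,\beta).$$

The bound $U$ is nondecreasing in $k$, and $U(m;m,\beta)=1$ for all $m\ge0$. Since $F$ is nonincreasing in $\theta$, every $\theta\in[0,1]$ satisfies

$$\begin{aligned}U(k;m,\beta)<\theta&\ \Longrightarrow\ \mathbb P\{\mathrm{Bin}(m,\theta)\le k\}\le\beta,\\ L(k;m,\beta)>\theta&\ \Longrightarrow\ \mathbb P\{\mathrm{Bin}(m,\theta)\ge k\}\le\beta.\end{aligned}\tag{2}$$

The first implication gives

$$\mathbb P\{U(X;m,\beta)<\theta\}\le\beta\qquad\text{for }X\sim\mathrm{Bin}(m,\theta).\tag{3}$$

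The two tails in (2) sum to at least one, so they cannot both be smaller than $1/2$. Hence

$$L(k;m,\beta)\le U(k;m,\beta)\qquad\text{for }\beta<1/2.\tag{4}$$

## 3 Problem: Certifying a Selective Generator

We recall the certificate of [1]. Its parameters are a list $\mathcal Q$ of $Q$ tolerances in $[0,1]$ and four levels $\alpha,\beta,\gamma,\omega\in(0,1)$.

Suppose that $S$ accepts $u$ unlabeled examples and $m$ labeled ones, of which $k$ are wrong. For $\tau\in\mathbb R\cup\{\infty\}$, define the following counts of accepted examples.

| Count | Examples counted | Condition |
|---|---|---|
| $a(\tau)$ | labeled | $e=0$ and $s\ge\tau$ |
| $b(\tau)$ | labeled | $e=1$ and $s<\tau$ |
| $c(\tau)$ | unlabeled | $s<\tau$ |

**Pseudo-labeling threshold.** Given $\varepsilon\in\mathcal Q$, call $\tau$ *feasible* if $U(a(\tau);m,\beta)\le\varepsilon$ or $\tau=\infty$. Let $\hat\tau_\varepsilon$ be the smallest feasible element of $T\cup\{\infty\}$. Here $T$ is either a fixed finite grid [1, Section 2.4] or the set of scores of the $m$ labeled examples [1, Algorithm 1]. We cover both choices.

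Algorithm 1 of [1] leaves its return value unassigned, so this definition follows the accompanying text. In particular, when no element of $T$ is feasible, we use the trivial rule $\tau=\infty$, which makes no false entailment.

**Certificate.** Put

$$w_{\rm SL}=U(m;m+u,\omega),\qquad w_{\rm SSL}=U(u;m+u,\omega),\qquad U_{\rm SL}=U(k;m,\alpha),$$

$$U_{\rm SSL}(\varepsilon)=\varepsilon-L(b(\hat\tau_\varepsilon);m,\beta)+U(c(\hat\tau_\varepsilon);u,\gamma).$$

The certificate of $S$ is

$$\hat U(S)=w_{\rm SL}\,U_{\rm SL}+w_{\rm SSL}\min_{\varepsilon\in\mathcal Q}U_{\rm SSL}(\varepsilon).\tag{5}$$

The learner searches a family $\mathcal H$ for a generator whose certificate is at most a target $\varepsilon_S$. Whether or not it finds one, it returns some $\hat S\in\mathcal H$ together with $\hat U=\hat U(\hat S)$.

## 4 The FDR-E Guarantee

### 4.1 Reusing the Labeled Sample

Let $P$ be the law of $(e,s)$ given acceptance. The population versions of the three counts are

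$$A(\tau)=P\{e=0,\ s\ge\tau\},\qquad B(\tau)=P\{e=1,\ s<\tau\},\qquad C(\tau)=P\{s<\tau\}.$$

Since $C(\tau)-B(\tau)=P\{e=0,\ s<\tau\}$, we have

$$\mathcal R(S)=A(\tau)-B(\tau)+C(\tau)\qquad\text{for every }\tau.\tag{6}$$

The following lemma handles the first two terms at the learned threshold. See Appendix A for its proof.

**Lemma 1.** *Fix $m$ and $\varepsilon$, and compute $\hat\tau=\hat\tau_\varepsilon$ from $m$ independent draws from $P$. With probability at least $1-2\beta$,*

$$A(\hat\tau)\le\varepsilon\qquad\text{and}\qquad B(\hat\tau)\ge L(b(\hat\tau);m,\beta).$$

The count $b(\hat\tau)$ need not be binomial, but the dependence works in our favor. An excess of examples counted by $b$ leaves fewer that can be counted by $a$, and this tends to lower the threshold.

### 4.2 Controllability

**Theorem 1.** *Before drawing $\mathbf Z$, fix the list $\mathcal Q$, a countable family $\mathcal H$ of selective generators, and weights $\pi(S)>0$ with $\sum_{S\in\mathcal H}\pi(S)\le1$. For each $S$, fix levels*

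$$\alpha\le\frac{\pi(S)\delta_S}{2},\qquad \beta\le\frac{\pi(S)\delta_E}{2Q},\qquad \gamma\le\frac{\pi(S)\delta_S}{2Q},\qquad \omega<\frac12 .$$

*Then, for every $\mathcal D$, $G$, $f_E$ and $n$,*

$$\mathbb P\{\mathcal R(S)\le\hat U(S)\text{ for all }S\in\mathcal H\}\ \ge\ 1-\delta_S-\delta_E .$$

*In particular, (1) holds however $\hat S\in\mathcal H$ is selected from the data.*

See Appendix B for the proof.

The choice $\pi\equiv1/|\mathcal H|$ and $\omega=\pi\delta_W/2$ gives the allocation of [1, Appendix I]. To cover their three classes of selection functions, fix $I$ thresholds for each of two confidence scores. Give each single-threshold rule weight $1/(3I)$ and each double-threshold rule weight $1/(3I^2)$. For $I=\lceil\log_2n\rceil$, the levels in their pseudocode then satisfy the theorem. For a finer grid one takes a larger $I$. Any search within the grid is allowed, including a binary search.

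## 5 A Counterexample for the Published Search

Algorithm 7 of [1] does not fix its thresholds in advance. It uses two confidence scores $f_1,f_2$, which are functions of the question, and sets $I=\lceil\log_2n\rceil$.

**Single-score search.** Sort the $n$ values of a score increasingly and start with $(\mathrm{lo},\mathrm{hi})=(1,n)$. Repeat the following $I$ times. *Probe* the generator that accepts all scores at least as large as the one of rank $i=\lceil(\mathrm{lo}+\mathrm{hi})/2\rceil$. The probe *passes* if its certificate is at most $\varepsilon_S$. Set $\mathrm{hi}=i$ if it passes and $\mathrm{lo}=i$ otherwise. The search *succeeds* if some probe passes, and it then returns its last probe.

**Full algorithm.** The algorithm runs this search on $f_1$ and on $f_2$. It also runs a nested search, with an outer loop on $f_1$ and an inner loop on $f_2$, whose probes impose both thresholds. That search also succeeds exactly when some probe passes. If only one of the three searches succeeds, its result is the output. This is the only case we need.

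**Parameters.** Let $\pi=1/(3I)$ in the single-score searches and $\pi=1/(3I^2)$ in the nested search. The certificates use

$$(\alpha,\beta,\gamma,\omega)=\pi\cdot\Big(\frac{\delta_S}{2},\frac{\delta_E}{4Q},\frac{\delta_S}{4Q},\frac{\delta_W}{2}\Big),\qquad \mathcal Q=\Big(\frac qQ\cdot\frac km\Big)_{q=1}^{Q},$$

where we read $0/0$ as $0$.

**Theorem 2.** *For every $Q\ge1$ and $\kappa>0$, there are a finitely supported $\mathcal D$, scores $f_1,f_2,f_E$, a sample size $n$, and parameters $\varepsilon_S,\delta_S,\delta_E,\delta_W\in(0,1)$ for which this algorithm satisfies*

$$\mathbb P\{\mathcal R(\hat S)>\hat U\}>\kappa\,\delta .$$

See Appendix C for the proof. The idea is that one run visits $I$ thresholds, but many more can be reached. We construct far more than $I$ thresholds whose certificates each fail with probability of order $\alpha$. The search is steered to whichever one fails.

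## 6 Conclusion

For candidates fixed in advance, the guarantee follows from the identity (6), Lemma 1, and the inequality $w_{\rm SL}+w_{\rm SSL}\ge1$. The labeled sample can both choose and assess the pseudo-labeling threshold at no cost. In contrast, an adaptive search over generators cannot in general pay only for the candidates it visits.

**Limitations.** Theorem 1 does not cover the pseudocode's scaling of $\mathcal Q$ by the observed error rate $k/m$. We do not know whether that scaling alone can invalidate (1). The counterexample uses an extremely small $\delta$, so it says nothing about the experimental settings of [1]. It refutes the stated bound $\hat U$, but not the weaker bound $\max(\hat U,\varepsilon_S)$.

## References

[1] M. Lee, K. Kim, T. Kim and S. Park. Selective generation for controllable language models. *NeurIPS*, 2024. arXiv:2307.09254.

[2] Y. Geifman and R. El-Yaniv. Selective classification for deep neural networks. *NeurIPS*, 2017.

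[3] C. J. Clopper and E. S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika*, 26, 1934.

[4] A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan and L. Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*, 2025.

[5] V. Kotte. When can risk control certify LLM outputs? Feasibility under abstention budgets. arXiv:2606.29054, 2026.

[6] V. Vovk. Conditional validity of inductive conformal predictors. *Machine Learning*, 92, 2013.

[7] S. Park, O. Bastani, N. Matni and I. Lee. PAC confidence sets for deep neural networks via calibrated prediction. *ICLR*, 2020.

[8] J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231, 1933.

[9] A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

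[10] B.-S. Einbinder, L. Ringel and Y. Romano. Semi-supervised risk control via prediction-powered inference. arXiv:2412.11174, 2024.

## Appendix A: Proof of Lemma 1

First let $T\cup\{\infty\}=\{\tau_1<\dots<\tau_J\}$ be fixed. Let $E_j$ be the event that $\tau_j$ is feasible. Since $a$ is nonincreasing, $E_j=\{\hat\tau\le\tau_j\}$.

**Bound on $A$.** Let $j$ be the last index with $A(\tau_j)>\varepsilon$. If there is none, the bound always holds. Otherwise $\tau_j<\infty$, and $A(\hat\tau)>\varepsilon$ implies $E_j$. On $E_j$ we have $U(a(\tau_j);m,\beta)\le\varepsilon<A(\tau_j)$, which has probability at most $\beta$ by (3).

**Bound on $B$.** Let $\xi$ be uniform on $(0,1)$ and independent of the sample, and put $Y_j=b(\tau_j)+\xi$. Let $z_j$ be the least number for which the event $V_j=\{Y_j>z_j\}$ has probability $\beta$. By (2), the inequality $L(b(\tau_j);m,\beta)>B(\tau_j)$ implies $b(\tau_j)\ge z_j$, and hence $V_j$. We claim that

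$$\mathbb P(E_{j-1}\cap V_j)\ \ge\ \mathbb P(E_{j-1}\cap V_{j-1})\qquad(2\le j\le J).\tag{7}$$

Reveal $\xi$, together with the indices and values of the examples counted by $b(\tau_j)$. This determines both $V_{j-1}$ and $V_j$. Conditionally, $a(\tau_{j-1})$ is binomial with $m-b(\tau_j)$ trials and the fixed success probability $A(\tau_{j-1})/(1-B(\tau_j))$, where $0/0=0$. Fewer trials make feasibility more likely. So the conditional probability of $E_{j-1}$ equals $g(Y_j)$ for a nondecreasing function $g$ on $[0,m+1)$. Pointwise,

$$(\mathbf 1_{V_j}-\mathbf 1_{V_{j-1}})\,\big(g(Y_j)-g(z_j)\big)\ge0,$$

because both factors are nonnegative on $V_j$ and nonpositive off it. Taking expectations and using $\mathbb P(V_j)=\mathbb P(V_{j-1})$ gives (7).

Set $E_0=V_0=\emptyset$. The bound on $B$ fails with probability at most

$$\sum_{j=1}^J\mathbb P\big((E_j\setminus E_{j-1})\cap V_j\big)\ \le\ \sum_{j=1}^J\big[\mathbb P(E_j\cap V_j)-\mathbb P(E_{j-1}\cap V_{j-1})\big]=\mathbb P(V_J)=\beta .$$

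**Thresholds at observed scores.** Now let $T$ be the set of observed scores. These scores cut $(-\infty,\infty]$ into left-open, right-closed intervals on which $a$ and $b$ are constant. The threshold $\hat\tau$ is the right endpoint of one such interval, and all earlier intervals are infeasible.

Let $\hat\tau^{(i)}$ be the threshold learned on the fixed grid $2^{-i}\mathbb Z\cap[-i,i]$. For every sample and all large $i$, it lies in the same interval as $\hat\tau$. Since $A$ is nonincreasing and $B$ is nondecreasing, a failure at $\hat\tau$ is then a failure at $\hat\tau^{(i)}$. Fatou's lemma bounds its probability by $2\beta$. $\square$

## Appendix B: Proof of Theorem 1

Fix $S\in\mathcal H$ and put $r=\mathcal R(S)$. If $S$ accepts with probability zero, then almost surely $m=u=0$ and $\hat U(S)\ge0=r$. Otherwise, condition on which examples are accepted and which are labeled. Since $v$ is independent of $(\mathbf x,\mathbf y,e)$, the accepted labeled and unlabeled examples form two independent i.i.d. samples from $P$, of fixed sizes $m$ and $u$.

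By (3), $r\le U_{\rm SL}$ except with probability $\alpha$.

For each $\varepsilon\in\mathcal Q$, the threshold $\hat\tau_\varepsilon$ is independent of the unlabeled sample. So (3) gives $C(\hat\tau_\varepsilon)\le U(c(\hat\tau_\varepsilon);u,\gamma)$ except with probability $\gamma$. Together with Lemma 1 and (6), this gives $r\le U_{\rm SSL}(\varepsilon)$ except with probability $2\beta+\gamma$.

By (4), we always have

$$w_{\rm SL}+w_{\rm SSL}=U(m;m+u,\omega)+1-L(m;m+u,\omega)\ge1 .$$

Therefore $\hat U(S)\ge(w_{\rm SL}+w_{\rm SSL})\,r\ge r$, except with probability

$$\alpha+Q(2\beta+\gamma)\le\pi(S)(\delta_S+\delta_E).$$

This bound does not depend on the conditioning, so it holds unconditionally. Summing over $S\in\mathcal H$ proves the theorem. $\square$

## Appendix C: Proof of Theorem 2

Fix an integer $M\ge2$ and let the integer $t$ tend to infinity. All asymptotic estimates are uniform over the stated ranges, and all claims are for large $t$.

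**Parameters.** Put

$$h=\exp(t),\quad \alpha=\exp(-h),\quad n=2^{6t}+1,\quad \nu=n/3,\quad p=5M,\quad K=(Mt)^p .$$

Then $I=6t+1$, $n\ge h^4$, and $K$ is polynomial in $t$. Take $\delta_S=\delta_W=6I\alpha$ and $\delta_E=12QI\alpha$. The single-score searches then use this $\alpha$, with $\beta=\omega=\alpha$, and

$$\delta=12(Q+1)(6t+1)\alpha .$$

Let $\varphi(k;\lambda)=\exp(-\lambda)\lambda^k/k!$. For $0\le k\le K+1$, the function $\varphi(k;\cdot)$ decreases on $[h,2h]$, and $\varphi(k;h)\ge\alpha\ge\varphi(k;2h)$. Define $\lambda_k\in[h,2h]$ by $\varphi(k;\lambda_k)=\alpha$, that is,

$$\lambda_k=h+k\ln\lambda_k-\ln k!.$$

For $k\le K$ we have $\varphi(k+1;\lambda_k)>\alpha$, so $\lambda_{k+1}>\lambda_k$. Subtracting consecutive equations gives

$$\lambda_{k+1}-\lambda_k\ \ge\ \ln\frac{\lambda_{k+1}}{k+1}\ \ge\ \frac t2 .\tag{8}$$

Set $\varepsilon_S=(\lambda_K+1)/\nu$.

**A Poisson estimate.** Suppose that $k\le K+1$, $|\eta|\le1$, $N\ge n/4$, and $N\theta=(\lambda_k+\eta)(1+O(n^{-1/3}))$. Then

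$$\mathbb P\{\mathrm{Bin}(N,\theta)=k\}\ \sim\ F(k;N,\theta)\ \sim\ \alpha\exp(-\eta).\tag{9}$$

To see this, put $\lambda=\lambda_k+\eta$. For $i\le k$, the logarithm of $\binom Ni\theta^i(1-\theta)^{N-i}/\varphi(i;\lambda)$ is $O(hn^{-1/3}+h^2/n)=o(1)$. The term $i=k$ dominates the sum, because $\varphi(i-1;\lambda)/\varphi(i;\lambda)=i/\lambda=o(1)$. Finally, $\varphi(k;\lambda)=\alpha\exp(-\eta)(1+\eta/\lambda_k)^k$, and the last factor tends to one.

**The distribution.** Every example is labeled, the entailment score is constant, and $f_2=1-e$. For integers $t\le j\le Mt$, put

$$k_j=K-j^p,\qquad \Lambda_j=\lambda_{k_j}+1 .$$

Both sequences decrease in $j$. The score $f_1$ takes values in $\{0\}\cup\{t,\dots,Mt\}$, with the following masses.

- Correct examples have mass $1/3$ at $f_1=Mt$, and mass $n^{-1/2}$ at each of $t,\dots,Mt-1$.
- Wrong examples satisfy $\mathbb P\{e=0,\ f_1\ge j\}=\Lambda_j/n$ for $t\le j\le Mt$.
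- All remaining mass is on wrong examples with $f_1=0$.

One question for each possible pair $(f_1,e)$ realizes this law.

Let $X_j$ count the wrong calibration examples with $f_1\ge j$. Call the sample *typical* if, for every $j\in\{t,\dots,Mt\}$, some correct example has $f_1=j$ and the number of correct examples with $f_1\ge j$ is within $n^{2/3}$ of $\nu$.

**Which probes pass.** Assume that the sample is typical. More than half of its examples are wrong, so every loop on $f_2$ starts at threshold $1$. Such a probe accepts no correct example. It has $w_{\rm SL}=U_{\rm SL}=1$, and $U_{\rm SSL}\ge0$ because $u=0$. It therefore fails, and the loop moves to higher ranks, where the threshold is still $1$. Hence neither the $f_2$ search nor the nested search succeeds.

A probe of the $f_1$ search accepts $N_0=\nu+O(n^{2/3})$ correct examples and some number $k$ of wrong ones. Thus $m=N_0+k$ and $u=0$.

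Since $k$ is a mode of $\mathrm{Bin}(m,k/m)$, we have $F(k;m,k/m)\ge1/(m+1)>\alpha$. Hence $U(k;m,\alpha)>k/m\ge\varepsilon$ for every $\varepsilon\in\mathcal Q$. The only observed entailment score is therefore infeasible, so $\hat\tau_\varepsilon=\infty$ and

$$U_{\rm SSL}(\varepsilon)=\varepsilon-L(m-k;m,\alpha)+1=\varepsilon+U(k;m,\alpha).$$

Also $w_{\rm SL}=1$ and $w_{\rm SSL}=1-\alpha^{1/m}\le h/m$. So the certificate (5) of the probe $S$ satisfies

$$U(k;m,\alpha)\le\hat U(S)\le(1+2h/m)\,U(k;m,\alpha).$$

For $k\le K+1$, apply (9) with $\theta=(\lambda_k+\eta)/\nu$ and arbitrarily small fixed $\eta$ of either sign. This gives $\nu\,U(k;m,\alpha)=\lambda_k+o(1)$. Since $h^2/m\to0$, we also have

$$\nu\,\hat U(S)=\lambda_k+o(1)\qquad(k\le K+1).\tag{10}$$

Moreover, $U(k;N_0+k,\alpha)$ is nondecreasing in $k$, because $F(k;N_0+k,\theta)$ is the probability of at least $N_0$ failures in $N_0+k$ trials. So every $k>K$ gives $\nu\,\hat U(S)\ge\lambda_{K+1}-o(1)$. By (8), (10) and the choice of $\varepsilon_S$, a probe of the $f_1$ search passes exactly when $k\le K$.

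**The output.** For $t<j\le Mt$, define

$$\Gamma_j=\{\text{the sample is typical},\ \ X_j=k_j,\ \ X_{j-1}>K\}.$$

These events are disjoint, since $X_j\le K<X_{j-1}$ holds for at most one $j$.

On $\Gamma_j$, a rank passes exactly when its $f_1$ score is at least $j$. Rank $1$ fails and rank $n$ passes. By typicality, the lowest passing rank has score exactly $j$. The first $6t$ steps reduce $\mathrm{hi}-\mathrm{lo}$ from $2^{6t}$ to $1$, and the last step probes $\mathrm{hi}$, which is that rank.

The algorithm therefore returns the generator that accepts $f_1\ge j$. By (10), its certificate satisfies $\nu\hat U=\lambda_{k_j}+o(1)$, whereas

$$\nu\,\mathcal R(\hat S)=\frac{\nu\Lambda_j/n}{1/3+O(tn^{-1/2})}=\lambda_{k_j}+1+o(1).$$

Hence $\mathcal R(\hat S)>\hat U$ on every $\Gamma_j$.

**The probability.** By (9), $\mathbb P\{X_j=k_j\}\sim\alpha\exp(-1)$. Condition on this event. The other $n-k_j$ examples are i.i.d. from $\mathcal D$ conditioned to avoid a set of mass $O(h/n)$.

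Each of the $O(t)$ counts in the definition of typicality then has mean $\nu+O(t\sqrt n)$ and variance at most $n$. Each required value of $f_1$ is missing with probability at most $\exp(-\sqrt n/2)$. By Chebyshev's inequality and a union bound, the sample is typical with conditional probability $1-o(1)$.

The increment $X_{j-1}-X_j$ is conditionally binomial with mean $(1+o(1))(\Lambda_{j-1}-\Lambda_j)$. By (8) and $t<j\le Mt$,

$$\Lambda_{j-1}-\Lambda_j\ \ge\ \frac t2\big(j^p-(j-1)^p\big)=(1-o(1))\,\frac{tp}{2j}\,j^p\ \ge\ \Big(\frac52-o(1)\Big)j^p .$$

By Chebyshev's inequality, the increment exceeds $j^p=K-k_j$ with conditional probability $1-o(1)$. Thus $\mathbb P(\Gamma_j)\sim\alpha\exp(-1)$.

Summing over the $(M-1)t$ disjoint events gives

$$\liminf_{t\to\infty}\frac{\mathbb P\{\mathcal R(\hat S)>\hat U\}}{\delta}\ \ge\ \frac{(M-1)\exp(-1)}{72\,(Q+1)} .$$

Choose $M$ so that the right side exceeds $\kappa$, and then take $t$ large. $\square$
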